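# Value Decomposition Beyond Lattice Terms for Two-Player Games in Hamilton-Jacobi Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi reachability (HJR) handles a task with several targets by reducing its value function to finitely many reach-avoid value functions. A recent work showed that this reduction remains exact against an adversary when the margins of the $N$ targets are combined by a lattice term, that is, by minima and maxima. We ask what happens for other continuous, nondecreasing scores, such as a mean or a soft minimum. We consider all schemes that alternate $M$ reach-avoid solves on the original state space with arbitrary pointwise operations. Their error is measured in the worst case over all dynamics, horizons, constraints, and $[0,1]$-valued targets. We show that an exact scheme exists if and only if the score is a lattice term in nondecreasing functions of single margins. For the mean of $N\ge2$ margins, the optimal error lies between $M^{-1/N}/200$ and $M^{-1/N}$, and the soft minimum has the same exponent. Every piecewise-affine score either has an exact scheme or has optimal error of order $M^{-1/\nu}$, for an explicit integer $\nu\in\{2,\dots,N\}$. For the mean, removing either player strictly improves the exponent.

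## I. Introduction

Hamilton-Jacobi reachability (HJR) certifies control systems by computing the value of a game between a controller and a disturbance [1], [2]. Its solvers treat a few fundamental tasks, and value decomposition extends them to composite tasks without enlarging the state. Decomposition rules were developed for one player in [3] and for two players in [4]–[6].

The closest work to ours is that of Hirsch, Sharpless, and Herbert [5]. Their Theorem 2 decomposes several sub-tasks joined by a lattice term function. A lattice term never lets a surplus on one target compensate for a shortfall on another. Means do, and so do the soft minima used to smooth temporal logic objectives [7]. With no disturbance and no constraint, the mean of $N$ reach margins decomposes into $2^N-1$ solves by the usual reduction for multiple stopping [8]. It is therefore natural to ask whether the two-player theory needs lattice terms, and what it costs to use anything else.

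In this note we answer both questions for schemes that are fixed before the dynamics, horizon, targets, and constraint are given. Theorem 1 shows that the only continuous, nondecreasing scores with an exact scheme are lattice terms in rescaled margins. This remains so even if the scheme only has to handle the system $\dot{\mathrm x}=\mathrm d$ with no constraint. Theorem 2 gives matching upper and lower error bounds for Lipschitz scores that increase at a positive rate in every margin on some cube. Theorem 3 determines the optimal order of the error for every piecewise-affine score.

The counter-examples in [4]–[6] each refute one candidate formula. Our lower bounds apply to every scheme, including those with discontinuous or non-monotone pointwise operations. To our knowledge, no such bounds were known for these tasks. The standard way to treat running maxima is to append them to the state [9], [10]. Algorithm 1 below discretizes that device, and what is new there is its optimality. Our use of chains and antichains of residual tasks is indebted to memory bounds for games on graphs [11]; see also [12] for multi-target games in that setting. Those works do not count value functions.

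**Notation:** We let $I=[0,1]$, $\bar{\mathbb R}=[-\infty,\infty]$, $\mathbb N=\{1,2,\dots\}$, and $[N]=\{1,\dots,N\}$. Vectors are ordered componentwise, $\vee$ is the componentwise maximum, and $y^+=y\vee0$. The coordinate vectors are $e_i$, and $\mathbf 1=\sum_ie_i$. Lipschitz constants refer to $\|\cdot\|_\infty$. We write $A_M\asymp B_M$ if $A_M/B_M$ lies between two positive constants independent of $M$.

## II. Setup and Background

### A. Dynamics and value functions

We adopt the framework of [5]. The dynamics are
$$\dot{\mathrm x}(t)=f(\mathrm x(t),\mathrm u(t),\mathrm d(t),t),\qquad \mathrm x(t)\in\mathbb R^n,$$
where the measurable signals $\mathrm u$ and $\mathrm d$ take values in compact sets $\mathcal U$ and $\mathcal D$. The map $f$ is continuous in $(x,u,d)$ and measurable in $t$. It has linear growth and is locally Lipschitz in $x$, uniformly in its other arguments.

A strategy $\delta:\mathrm u\mapsto\mathrm d$ is *non-anticipative* if controls that agree a.e. up to some time produce disturbances that agree a.e. up to that time. Let $\mathrm x_{x,t}^{\mathrm u,\delta}$ be the resulting trajectory through $(x,t)$. A performance functional $J(\mathrm x,t)$ is *past-independent* if it depends only on $\mathrm x|_{[t,\infty)}$. Its value function is
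$$V[J](x,t)=\inf_\delta\sup_{\mathrm u}J(\mathrm x_{x,t}^{\mathrm u,\delta},t),$$
where $\delta$ ranges over the non-anticipative strategies.

### B. Fundamental tasks

Fix a horizon $T$. Along a trajectory, we abbreviate $a(\mathrm x(s),s)$ to $a(s)$. For arbitrary $\bar{\mathbb R}$-valued functions $a,b,\ell$ of state and time, let
$$J_{\rm RA}[a,b](\mathrm x,t)=\sup_{s\in[t,T]}\min\Big\{a(s),\inf_{[t,s]}b\Big\},$$
$$J_{\rm GRA}[a,b,\ell](\mathrm x,t)=\max\Big\{J_{\rm RA}[a,b](\mathrm x,t),\ \min\Big\{\ell(T),\inf_{[t,T]}b\Big\}\Big\}.$$
Their value functions are $V_{\rm RA}[a,b]$ and $V_{\rm GRA}[a,b,\ell]$. The second is the generalized reach-avoid value of [6], which includes the reach, avoid, reach-avoid, and terminal-set values as special cases.

**Lemma 1** (Corollary 2 and Algorithm 2 in [5]). *Let $a_1,\dots,a_w,q$ be continuous and real-valued. Set $V_\varnothing=\infty$ and, for nonempty $A\subseteq[w]$,*
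$$V_A=V_{\rm RA}\Big[\max_{k\in A}\min\{a_k,V_{A\setminus\{k\}}\},\,q\Big].$$
*Then $V_{[w]}=V[\min_kJ_{\rm RA}[a_k,q]]$.*

### C. Scored tasks

An *instance* consists of dynamics, a horizon, a continuous target function $r=(r_1,\dots,r_N)$ with values in $I^N$, and a continuous real-valued constraint function $q$. A *score* is a continuous, nondecreasing map $g:I^N\to\mathbb R$.

Along a trajectory, the *record* $R(t,s)\in I^N$ has entries $R_i(t,s)=\sup_{[t,s]}r_i$, which we call *margins*. We also let $Q(t,s)=\inf_{[t,s]}q$. The task is to earn a high score before violating the constraint:
$$J_g(\mathrm x,t)=\sup_{s\in[t,T]}\min\{g(R(t,s)),Q(t,s)\},\qquad V_g=V[J_g].\tag{1}$$
The instance is *unconstrained* if $q\ge g(\mathbf 1)$, in which case $J_g=g(R(t,T))$.

A *lattice term* is a function built from the coordinates by finitely many minima and maxima. For a lattice term $p$ and any continuous real-valued targets,
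$$J_p=p(J_{\rm RA}[r_1,q],\dots,J_{\rm RA}[r_N,q]).\tag{2}$$
Indeed, each side is at least $c$ iff $q(t)\ge c$ and $p(R(t,s_c))\ge c$, where $s_c$ is the last time at which $Q(t,\cdot)\ge c$. Thus (1) extends the tasks in Theorem 2 of [5] that have no downstream component.

### D. Decomposition schemes

**Definition 1.** A **scheme with $M\in\mathbb N$ solves** is a list of arbitrary maps $\psi_1,\dots,\psi_M,\psi$. On an instance it computes, for $j=1,\dots,M$,
$$(a_j,b_j,\ell_j)=\psi_j(r,q,F_1,\dots,F_{j-1}),\qquad F_j=V_{\rm GRA}[a_j,b_j,\ell_j],$$
and it outputs $\psi(r,q,F_1,\dots,F_M)$. Each map acts pointwise, on the values of its arguments at a single $(x,t)$. The maps may depend on $g$ but not on the instance.

The recursion in Lemma 1 has this form. The *error* of a scheme is the supremum of $|\text{output}-V_g|$ over all instances, states, and times. The scheme is *exact* if its error is zero. We let $E_M(g)$ be the infimum of the error over schemes with $M$ solves.

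## III. Decomposition Theorems

### A. Scores with an exact decomposition

We first identify how far Lemma 1 can be stretched by rescaling the targets.

**Definition 2.** A **clause** is a function $y\mapsto\max_i\varphi_i(y_i)$, where each $\varphi_i:I\to\mathbb R$ is nondecreasing but not necessarily continuous. We let $w(g)\in\mathbb N\cup\{\infty\}$ be the least number of clauses whose minimum is $g$.

By distributivity, $w(g)<\infty$ iff $g$ is a lattice term in finitely many nondecreasing functions of single margins. With one such function per margin, these are the Sugeno utility functions of decision theory [13].

**Theorem 1.** *For a score $g$, the following are equivalent.*

1. *Some scheme is exact.*
2. *Some scheme is exact on the unconstrained instances with scalar dynamics $\dot{\mathrm x}=\mathrm d$ and $\mathcal D=[-1,1]$.*
3. *$w(g)<\infty$.*

*When these hold, $2^{w(g)}-1$ solves suffice. On the instances in which $f$ does not depend on $u$, the least number of solves in an exact scheme is $w(g)$.*

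*Proof.* See Appendix C. ∎

The theorem is a converse to the lattice decomposition in [5]. Every task (1) that can be decomposed exactly is an unordered reach-avoid task whose targets are clauses of $r$. Allowing arithmetic between the solves adds no further scores.

### B. Scores that trade off all margins

When no exact scheme exists, we can track the record on a grid. Algorithm 1 moves to the next grid value of a margin at a penalty proportional to the current shortfall. All of its targets are continuous, so each step is a standard reach-avoid problem.

> **Algorithm 1: Scored Reach-Avoid Algorithm**
>
> **Require:** an $L$-Lipschitz score $g$, and $K\in\mathbb N$
>
> 1. $h\leftarrow1/K$ and $G\leftarrow\{0,h,\dots,1-h\}^N$
> 2. **for** $m\in G$, in decreasing order of $\sum_im_i$, **do**
>    - $a_m\leftarrow\max\Big\{g(m),\ \max_{i:\,m+he_i\in G}\big(W_{m+he_i}-L(m_i+h-r_i)^+\big)\Big\}$
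>    - $W_m\leftarrow V_{\rm RA}[a_m,q]$
> 3. **return** $W_0+Lh/2$

**Theorem 2.** *Let $N\ge2$, and let $g$ be an $L$-Lipschitz score. Algorithm 1 uses $K^N$ solves and has error at most $L/(2K)$. Suppose, in addition, that for some $\mu,\rho>0$ there is an axis-parallel cube of side $\rho$ in $I^N$ on which*
$$g(z)-g(y)\ge\frac\mu N\sum_i(z_i-y_i)\quad\text{whenever }y\le z.\tag{3}$$
*Then, for every $M\in\mathbb N$,*
$$\frac{\rho\mu^2}{200L}\,M^{-1/N}\le E_M(g)\le L\,M^{-1/N}.$$

*Proof.* See Appendix D. ∎

Condition (3) holds whenever $g$ is continuously differentiable near one interior point at which all its partial derivatives are positive. For such scores, no scheme improves on gridding the $N$ margins by more than a constant factor in accuracy.

### C. Piecewise-affine scores

A score may trade off some margins while treating others logically. We call $g$ *piecewise affine* if $I^N$ is a finite union of full-dimensional polytopes on each of which $g$ is affine. These affine functions are its *pieces*.

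**Definition 3.** Margin $i$ is **live** at $(m,c)\in(0,1)^N\times\mathbb R$ if there is a $z\in(0,1)^N$ such that

- $z_i=m_i$, $z_k>m_k$ for all $k\ne i$, and $g(z)=c$;
- $g$ is affine near $z$, with $\partial_ig(z)>0$ and $\partial_jg(z)>0$ for some $j\ne i$.

The **trade-off number** $\nu(g)$ is the largest number of margins that are live at a single pair $(m,c)$.

Informally, suppose the record is $m$ and the controller wants the score $c$. Margin $i$ is live if the precise value of $m_i$ determines how much must still be gained on some other target.

**Theorem 3.** *Let $g$ be a piecewise-affine score. Either $\nu(g)=0$ and some scheme is exact, or $2\le\nu(g)\le N$ and*
$$E_M(g)\asymp M^{-1/\nu(g)}.$$

*Proof.* See Appendix E. ∎

## IV. Using the Theorems for Various Scores

### A. The mean and the soft minimum

**Corollary 1.** *Let $N\ge2$. For the mean $g(y)=\frac1N\sum_iy_i$,*
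$$\tfrac1{200}M^{-1/N}\le E_M(g)\le M^{-1/N}.$$
*For the soft minimum $g(y)=-\beta^{-1}\log\sum_ie^{-\beta y_i}$ with $\beta\ge1$,*
$$\tfrac1{1500\beta}M^{-1/N}\le E_M(g)\le M^{-1/N}.$$

*Proof.* Both scores have $L=1$. The mean satisfies (3) with $\mu=\rho=1$. On $[0,1/\beta]^N$, each partial derivative of the soft minimum is at least $1/(eN)$, so (3) holds with $\mu=1/e$ and $\rho=1/\beta$. Apply Theorem 2. ∎

Smoothing the minimum in Lemma 1 therefore destroys exactness, however large $\beta$ is. For fixed $N$ and $\beta$, accuracy $\varepsilon$ then costs on the order of $\varepsilon^{-N}$ solves.

### B. Ordered averages

Let $y_{(1)}\ge\dots\ge y_{(N)}$ be the sorted entries of $y$. Each $y_{(k)}$ is a lattice term and so has an exact scheme.

**Corollary 2.** *Let $g(y)=\sum_k\lambda_ky_{(k)}$, where all $\lambda_k\ge0$ and at least two are positive. Then $E_M(g)\asymp M^{-1/k^*}$, where $k^*=\max\{k:\lambda_k>0\}$.*

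*Proof.* Suppose $i$ is live at $(m,c)$, with witness $z$. If $k^*$ other indices had $m_j\ge m_i$, they would have $z_j>z_i$, forcing $\partial_ig(z)=0$. Applying this to the live index with smallest $m_i$ gives $\nu(g)\le k^*$.

Conversely, let $m_j=1/2$ for $j\le k^*$ and $m_j=1/4$ otherwise. Let $c$ be slightly above $g(\mathbf 1/2)$. Given $i\le k^*$, take $z_i=1/2$, and take the entries with $j>k^*$ distinct in $(1/4,1/2)$. Since $\lambda_k>0$ for some $k<k^*$, the remaining entries can be chosen distinct in $(1/2,1)$ so that $g(z)=c$. Then $z$ shows that $i$ is live. Hence $\nu(g)=k^*$, and Theorem 3 applies. ∎

For example, averaging the two best margins costs on the order of $\varepsilon^{-2}$ solves for each fixed $N$. Averaging the two worst costs on the order of $\varepsilon^{-N}$.

## V. Importance of Having Two Players

Let $E_M^{\rm d}(g)$ be the optimal error over instances in which only the disturbance acts. Define $E_M^{\rm u}(g)$ likewise for the controller. For the mean, both decay strictly faster than $E_M(g)$.

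**Proposition 1.** *Let $N\ge2$.*

1. *Under all the hypotheses of Theorem 2, $E_M^{\rm d}(g)\asymp M^{-1/(N-1)}$. The lower bound holds already on unconstrained instances.*
2. *For the mean, $E_M^{\rm u}(g)=O(1/M)$ for fixed $N$. With no disturbance and no constraint, $2^N-1$ solves give the exact value.*

*Proof.* (1) For the lower bound, let $o$ be the least vertex of the cube in (3). Consider the points $o+\rho k/K$, where $k$ has nonnegative integer entries summing to $K$. There are more than $K^{N-1}/(N-1)!$ of them, and distinct ones satisfy $g(z\vee z')\ge g(z)+\mu\rho/(NK)$. Apply Lemma 6 in the appendix with $K=\lceil((N-1)!\,M)^{1/(N-1)}\rceil$.

For the upper bound, extend $g$ to $\mathbb R^N$ by clipping each argument to $I$. Let $v$ range over the vectors with $v_N=0$ whose other entries are midpoints of $K$ equal subintervals of $[-1,1]$. The clauses
$$g_v(y)=\max_ig\big(v+(y_i-v_i)\mathbf 1\big)$$
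satisfy $g_v\ge g$. If $v$ is nearest to $y-y_N\mathbf 1$, then $g_v(y)\le g(y)+2L/K$. By Theorem 1, the score $\min_vg_v$ has an exact scheme with $K^{N-1}$ solves on these instances.

(2) We use the multiple-stopping reduction [8]. For $A\subseteq[N]$, let $V_{A,c}$ be the value for the score $c+\frac1N\sum_{i\in A}y_i$. Then $V_{\varnothing,c}=\min\{c,q\}$, and for $A\ne\varnothing$,
$$V_{A,c}=V_{\rm RA}[a,q],\qquad a(x,t)=\max_{i\in A}V_{A\setminus\{i\},\,c+r_i(x,t)/N}(x,t).$$
For ($\le$), fix a trajectory and an end time $s$, choose a maximizer of each $r_i$, $i\in A$, on $[t,s]$, and split at the earliest of these times. For ($\ge$), concatenate controls.

Without a constraint we may replace $q$ by $\infty$. Then $V_{A,c}=c+V_{A,0}$, so one solve per nonempty $A$ suffices. In general, round $r_i$ in the offset down to a multiple of $1/K$. Each of the $N$ levels of the recursion loses at most $1/(NK)$, and at most $2^N(NK+1)$ pairs $(A,c)$ occur. ∎

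*Remark 1.* Our lower bounds are worst-case statements, and the instances that prove them have horizons exponential in $M$. They do not apply to methods that enlarge the state or are tailored to one instance. The lower bounds in Theorems 2 and 3 also use the constraint. For the mean on unconstrained two-player instances, we only place the optimal error between the orders $M^{-1/(N-1)}$ and $M^{-1/N}$.

## Appendix

### A. Dynamic programming without regularity

The first lemma is the splicing argument from the proof of Theorem 1 in [5], in a form that needs no continuity. We write $\mathrm y\oplus_s\mathrm z$ for the function equal to $\mathrm y$ before time $s$ and to $\mathrm z$ from then on.

**Lemma 2.** *Let $J$ be past-independent, and fix $(x,t)$ with $t\le T$. For $s\in[t,T]$ let*
$$P(\mathrm x,s)=\inf_\delta\sup_{\mathrm u}J\big(\mathrm x\oplus_s\mathrm x^{\mathrm u,\delta}_{\mathrm x(s),s},\,t\big).$$
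*Let $\sigma$ be the first time in $[t,T]$ at which $(\mathrm x(s),s)$ lies in a given closed set $C$, or $T$ if there is none. Then*
$$V[J](x,t)=\inf_\delta\sup_{\mathrm u}P(\mathrm x_{x,t}^{\mathrm u,\delta},\sigma)=\inf_\delta\sup_{\mathrm u}\sup_{s\in[t,T]}P(\mathrm x_{x,t}^{\mathrm u,\delta},s).$$

*Proof.* Call the three quantities $v_1,v_2,v_3$. Clearly $v_2\le v_3$.

($v_1\le v_2$) Let $c>v_2$. Choose a strategy that keeps $P(\cdot,\sigma)<c$ for every control. For each resulting history on $[t,\sigma]$, choose a continuation strategy that keeps $J<c$, and switch to it at time $\sigma$. If two controls agree a.e. up to time $s$, then either both switches occur after $s$, or they occur at the same time with the same history. The spliced strategy is therefore non-anticipative, and $v_1\le c$.

($v_3\le v_1$) Let $c<v_3$ and fix $\delta$. Choose $\mathrm u_0$ and $s$ with $P(\mathrm x^{\mathrm u_0,\delta}_{x,t},s)>c$. The strategy $\mathrm u\mapsto\delta(\mathrm u_0\oplus_s\mathrm u)$ is non-anticipative, so some continuation $\mathrm u_1$ earns more than $c$ against it. Then $\mathrm u_0\oplus_s\mathrm u_1$ earns more than $c$ against $\delta$. ∎

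For $F=V_{\rm GRA}[a,b,\ell]$ and a fixed $s\in[t,T]$, the lemma gives
$$F(x,t)=\inf_\delta\sup_{\mathrm u}\max\{A,\min\{B,F(\mathrm x(s),s)\}\},\tag{4}$$
where $A=\sup_{s'\in[t,s]}\min\{a(s'),\inf_{[t,s']}b\}$ and $B=\inf_{[t,s]}b$.

Next, for $m\in I^N$, let $U_m$ be the value of (1) with the score $g(m\vee\cdot)$. It is nondecreasing in $m$, and
$$U_m(x,t)=U_{m\vee r(x,t)}(x,t)\ge\min\{g(m),q(x,t)\}.\tag{5}$$

**Lemma 3.** *Let $g$ be nondecreasing. No continuity of $g$, $r$, or $q$ is assumed.*

1. *If $\min\{a,q\}\le U_m$, then $V_{\rm RA}[a,q]\le U_m$.*
2. *Let $C$ be closed, with $r\le m$ outside $C$. If $a\ge g(m)$ everywhere and $a\ge U_m$ on $C$, then $U_m\le V_{\rm RA}[a,q]$.*

*Proof.* For the functional defining $U_m$,
$$P(\mathrm x,s)=\max\Big\{\sup_{s'\in[t,s)}\min\{g(m\vee R(t,s')),Q(t,s')\},\ \min\{Q(t,s),U_{m\vee R(t,s)}(s)\}\Big\}.$$
In case (1), this is at least $\min\{a(s),Q(t,s)\}$, and Lemma 2 gives the claim.

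In case (2), take $s=\sigma$. The first term is at most $\min\{g(m),q(t)\}$. By (5), the second equals $\min\{Q(t,\sigma),U_m(\sigma)\}$. Moreover $U_m(\sigma)\le a(\sigma)$, because either $C$ has been hit, or $\sigma=T$ and $U_m(\sigma)\le g(m)$. Hence $P(\mathrm x,\sigma)\le J_{\rm RA}[a,q](\mathrm x,t)$, and Lemma 2 again applies. ∎

### B. Lower bounds for arbitrary schemes

Fix a score $g$ and a scheme with $M$ solves. We build instances by concatenating short games, and we show that the scheme can be made to overlook all but $M$ of them.

We use two systems, with $\mathcal U=\mathcal D=[-1,1]$:
$$\dot{\mathrm x}=\mathrm d,\tag{6}$$
$$\dot{\mathrm x}_1=\chi(t)\,\mathrm u,\qquad\dot{\mathrm x}_2=(1-\chi(t))\,\mathrm d,\tag{7}$$
where $\chi$ is the indicator of $\bigcup_{k\in\mathbb Z}[2k,2k+1)$.

Call the data $(r,q)=(0,g(\mathbf 1))$ *idle*. A *round* is a continuous choice of $(r,q)$ on $\mathbb R^n\times[0,1]$ that is 2-periodic in each state coordinate and idle at times $0$ and $1$. A word $\gamma_1\cdots\gamma_k$ of rounds defines an instance as follows. The interval $[0,T]$ consists of $k$ consecutive *slots* of length $2M+2$. Round $\gamma_l$ is played during the last unit of time of slot $l$, and the data are idle at all other times.

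A *clamp* is a map $v\mapsto\max\{\alpha,\min\{\beta,v\}\}$ on $\bar{\mathbb R}$ with $\alpha\le\beta$. A composition of clamps is a clamp.

**Lemma 4.** *For either system, there are $v^0\in\bar{\mathbb R}^M$ and maps $\Phi_\gamma:\bar{\mathbb R}^M\to\bar{\mathbb R}^M$ such that, on every instance $\gamma_1\cdots\gamma_k$,*
$$(F_1,\dots,F_M)(x,0)=\Phi_{\gamma_1}\circ\dots\circ\Phi_{\gamma_k}(v^0)\quad\text{for all }x.$$
*The $j$-th entry of $\Phi_\gamma(v)$ is obtained from $v_j$ by a clamp that depends only on $j$, $\gamma$, and $v_1,\dots,v_{j-1}$.*

*Proof.* By translation invariance, every $F_j$ is 2-periodic in each state coordinate. At time $T$ the data are idle and $F_j=\min\{b_j,\max\{a_j,\ell_j\}\}$. So $(F_1,\dots,F_M)(\cdot,T)$ is a constant $v^0$ that does not depend on the word.

[Step 1] Consider a slot $[t_0,t_1]$. We claim that $F_j$ is constant on $\mathbb R^n\times[t_0,t_1-2j-2]$.

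Let $s=t_1-2j$. By induction, $a_j$ and $b_j$ are constant on $\mathbb R^n\times[t_0,s]$. There, (4) reads
$$F_j(x,t)=\min\Big\{b_j,\max\Big\{a_j,\ \inf_\delta\sup_{\mathrm u}F_j(\mathrm x(s),s)\Big\}\Big\}.$$
In one unit of active time, a player can move its coordinate to any value modulo 2. For $t\le s-2$, the inner game value is therefore $\inf_yF_j(y,s)$ for (6) and $\sup_{y_1}\inf_{y_2}F_j(y,s)$ for (7). Neither depends on $(x,t)$, which proves the claim. In particular, all $F_j$ are constant in $x$ at the start of every slot.

[Step 2] Suppose the slot contains the round $\gamma$, and let $v$ be the vector of values at $t_1$. Both systems are invariant under even time shifts. By (4) with $s=t_1$ and induction, $F_1,\dots,F_{j-1}$ on the slot are determined by $\gamma$ and $v_1,\dots,v_{j-1}$. The same then holds for the functionals $A$ and $B$ in
$$F_j(0,t_0)=\inf_\delta\sup_{\mathrm u}\max\{A,\min\{B,v_j\}\}.$$

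Let $\alpha=\inf\sup A$ and $\beta=\inf\sup\max\{A,B\}$. The payoff is at least both $A$ and $\min\{\max\{A,B\},v_j\}$. It is at most both $\max\{A,B\}$ and $\max\{A,v_j\}$. Hence
$$\max\{\alpha,\min\{\beta,v_j\}\}\le F_j(0,t_0)\le\min\{\beta,\max\{\alpha,v_j\}\}.$$
The two bounds coincide because $\alpha\le\beta$. This defines the required clamp for every $(v_1,\dots,v_{j-1})$ that occurs. For the others, choose any clamp. ∎

For a word $Z$, let $\Phi_Z$ be the corresponding composition. The next proof uses the recursion that defines Zimin words [14].

**Lemma 5.** *Let $\Gamma$ be a finite, nonempty set of rounds. There is a nonempty word $Z$ over $\Gamma$, containing at most $M$ distinct rounds, such that*
$$\Phi_{Z\gamma Z}(v^0)=\Phi_Z(v^0)\quad\text{for all }\gamma\in\Gamma.\tag{8}$$
*Consequently, for every round $\iota$ and every $\gamma\in\Gamma$, the scheme has the same output at time $0$ on $\iota Z$ and on $\iota Z\gamma Z$.*

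*Proof.* We start from the empty word and secure one entry of (8) at a time. Suppose $Z$ satisfies (8) in the first $j-1$ entries, and let $v=\Phi_Z(v^0)$. On vectors beginning with $v_1,\dots,v_{j-1}$, each $\Phi_{Z\gamma}$ preserves those entries. It acts on entry $j$ by a clamp $\kappa_\gamma$, with range $[\alpha_\gamma,\beta_\gamma]$.

There is a $\theta\in\Gamma$ such that
$$\kappa_\theta\kappa_\gamma\kappa_\theta(v_j)=\kappa_\theta(v_j)\quad\text{for all }\gamma\in\Gamma.$$
Indeed, if $v_j\le\max_\gamma\alpha_\gamma$, let $\theta$ attain this maximum. Then $\kappa_\theta(v_j)=\alpha_\theta$ and $\kappa_\gamma(\alpha_\theta)\le\alpha_\theta$, so $\kappa_\theta$ restores the value $\alpha_\theta$. If $v_j\ge\min_\gamma\beta_\gamma$, argue symmetrically. In the remaining case every $\kappa_\gamma$ fixes $v_j$, and any $\theta$ works.

Let $Z'=Z\theta Z$, which has at most one new round. Then
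$$\Phi_{Z'}(v^0)=\Phi_{Z\theta}(v),\qquad\Phi_{Z'\gamma Z'}(v^0)=\Phi_{Z\theta}\Phi_{Z\gamma}\Phi_{Z\theta}(v),$$
and these agree in the first $j$ entries. After $M$ steps we obtain (8). The last assertion follows by applying $\Phi_\iota$, since the data are idle at time $0$. ∎

We now choose the rounds. Let $\omega(t)=(1-|2t-1|)^+$. The round $\iota_m$ has $r=\omega(t)m$ and $q=g(\mathbf 1)$, so it sets the record to $m$. For a finite, nonempty $Y\subset I^N$, fix a continuous 2-periodic curve $\mathrm y_Y$ whose image is the union of the segments $[y,\mathbf 1]$ for $y\in Y$. This curve visits every point of $Y$, and each of its points dominates a point of $Y$.

**Lemma 6.** *Suppose $z^0,\dots,z^M\in I^N$ satisfy $g(z^j\vee z^k)\ge g(z^j)+\eta$ for all $j\ne k$. Then every scheme with $M$ solves errs by at least $\eta/2$ on some unconstrained instance with dynamics (6).*

*Proof.* Let $Y_j=\{z^k:k\ne j\}$. Let $\gamma_j$ be the round with $r=\omega(t)\mathrm y_{Y_j}(x)$ and $q=g(\mathbf 1)$. The word $Z$ given by Lemma 5 omits some $\gamma_j$.

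In $\iota_{z^j}Z$, the disturbance can wait out each round $\gamma_k$ of $Z$ at a state where $\mathrm y_{Y_k}=z^j$. The value at time $0$ is thus $g(z^j)$. In $\iota_{z^j}Z\gamma_jZ$, every trajectory has $r\ge z^k$ for some $k\ne j$ halfway through $\gamma_j$. The value is thus at least $g(z^j)+\eta$. The scheme gives the same output on both instances. ∎

**Lemma 7.** *Let $(m^j,c^j)\in I^N\times\mathbb R$ for $j=0,\dots,M$. Suppose that for all $j\ne k$ there is a $y^{jk}\in I^N$ with*
$$g(m^k\vee y^{jk})\ge c^k,\qquad g(m^j\vee y^{jk})\le c^j-\eta.$$
*Then $E_M(g)\ge\eta/2$.*

*Proof.* We use system (7). Let $Y_k=\{y^{jk}:j\ne k\}$, and define the round $\gamma_k$ by
$$r=\omega(2t)\,(\cos\pi x_1)^+\,\mathrm y_{Y_k}(x_2),$$
$$q=g(\mathbf 1)-\omega(2t-1)\min\{1,1+\cos\pi x_1\}\,\big(g(\mathbf 1)-g(0)\big).$$
Conceptually, this round is an offer. If the controller accepts it, the disturbance picks a reward from $Y_k$, and the constraint then ends the task. Note that $x_1$ is frozen while a round is played, and that each player can position its coordinate beforehand.

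We claim that the value at time $0$ of $\iota_m\gamma_{k_1}\cdots\gamma_{k_p}$ is
$$\max_{l\in[p]}\ \min_{y\in Y_{k_l}}g(m\vee y).\tag{9}$$

($\ge$) The controller arranges $\cos\pi x_1=-1$ in the offers before the $l$-th, which makes them idle, and $\cos\pi x_1=1$ in the $l$-th. At time $1/4$ of that round, the record dominates $m\vee y$ for some $y\in Y_{k_l}$, while $Q=g(\mathbf 1)$.

($\le$) The disturbance waits out the $l$-th offer at a state corresponding to a minimizer $y^l$ in (9). If $\cos\pi x_1\le0$ in every offer, the record never exceeds $m$. Otherwise, let $l$ be the first offer with $\cos\pi x_1>0$. Until time $3/4$ of that round the record is at most $m\vee y^l$, and from then on $Q\le g(0)$. In each case the payoff is at most (9).

The word $Z$ given by Lemma 5 omits some $\gamma_j$. By (9), the value of $\iota_{m^j}Z$ is at most $c^j-\eta$, and that of $\iota_{m^j}Z\gamma_jZ$ is at least $c^j$. The scheme gives the same output on both. ∎

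### C. Proof of Theorem 1

Clearly (1) implies (2).

[Part 1] Suppose a scheme with $M$ solves satisfies (2). We show that $w(g)\le M$.

Call $z\in I^N$ a *corner* if $g(y)>g(z)$ whenever $y\ge z$ and $y\ne z$. Every $y$ lies below a corner with the same score: maximize $\sum_iz_i$ over the compact set $\{z\ge y:g(z)=g(y)\}$.

Incomparable corners satisfy $g(z\vee z')>g(z)$. By Lemma 6, there are no $M+1$ pairwise incomparable corners. Dilworth's theorem [15] states that a partially ordered set, finite or infinite, with no $M+1$ pairwise incomparable elements is a union of $M$ chains. Let $C_1,\dots,C_M$ be chains covering the corners, and add $\mathbf 1$ to each. Define the clauses
$$g_k(y)=\max_i\ \inf\{g(z):z\in C_k,\ z_i\ge y_i\}.$$
Any $N$ elements of a chain have a largest member, so $g_k(y)=\inf\{g(z):z\in C_k,\ z\ge y\}$. Hence $g_k\ge g$. Equality holds at $y$ when $C_k$ contains a corner above $y$ with the same score. Thus $g=\min_kg_k$.

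[Part 2] Suppose $g=\min_{k\in[w]}g_k$ for clauses $g_k$.

First assume that all the functions $\varphi_i$ in these clauses are continuous. Then $g_k(R(t,s))=\max_{[t,s]}g_k\circ r$, so (2) gives
$$J_g=\min_kJ_{\rm RA}[g_k\circ r,q].$$
Lemma 1 computes $V_g$ with $2^w-1$ solves. If $f$ does not depend on $u$, the value is an infimum over disturbance signals. In that case $V_g=\min_kV_{\rm RA}[g_k\circ r,q]$, which takes $w$ solves.

The same two schemes are exact for general clauses. To see this, extend each $\varphi_i$ by its endpoint values outside $I$. Replace it by its average over $[s-\varepsilon,s]$, or over $[s,s+\varepsilon]$. These averages are continuous and nondecreasing, and they give clauses $g_k^-\le g_k\le g_k^+$. With arguments clipped to $I$, their minima satisfy
$$g(y-\varepsilon\mathbf 1)\le g^-(y)\le g^+(y)\le g(y+\varepsilon\mathbf 1).$$
Both schemes are monotone in their targets, so their outputs for the targets $g_k\circ r$ lie between $V_{g^-}$ and $V_{g^+}$. By uniform continuity of $g$, both bounds tend to $V_g$ as $\varepsilon\to0$.

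Together with Part 1, this proves all the assertions. ∎

### D. Proof of Theorem 2

[Part 1] We prove by downward induction on $m\in G$ that
$$W_m\le U_m,\qquad U_{m+h\mathbf 1}\le W_m+Lh.\tag{10}$$

The value $U_m$ is nondecreasing and $L$-Lipschitz in $m$. By (5), whenever $m+he_i\in G$,
$$U_m\ge U_{m+he_i}-L(m_i+h-r_i)^+.$$
With (5) and the induction hypothesis, this gives $\min\{a_m,q\}\le U_m$. Lemma 3(1) yields the first inequality in (10).

Let $C$ be the closed set on which $r_i\ge m_i+h$ for some $i$ with $m+he_i\in G$. Outside $C$ we have $r\le m+h\mathbf 1$. On $C$, for such an $i$,
$$U_{m+h\mathbf 1}\le U_{m+he_i+h\mathbf 1}\le W_{m+he_i}+Lh\le a_m+Lh.$$
Also $g(m+h\mathbf 1)\le a_m+Lh$ everywhere. By Lemma 3(2),
$$U_{m+h\mathbf 1}\le V_{\rm RA}[a_m+Lh,q]\le W_m+Lh.$$

Taking $m=0$ gives $W_0\le V_g\le W_0+Lh$, so the error is at most $L/(2K)$. The choice $K=\lfloor M^{1/N}\rfloor\ge M^{1/N}/2$ gives the upper bound.

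[Part 2] We verify the hypothesis of Lemma 7 using only points of the cube in (3). Rescaling this cube to $I^N$ replaces $(\mu,L)$ by $(\rho\mu,\rho L)$. We may therefore assume that $\rho=1$, and also that $g(0)=0$. Note that $\mu\le L$.

Write $|v|=\frac1N\sum_i|v_i|$, and let $\zeta=\mu/(3L)$. For $m\in[0,\zeta]^N$, set
$$c(m)=\frac\mu3+\frac\mu6|m|.$$

Fix $m,m'\in[0,\zeta]^N$. Let $A$ index the $\lfloor N/2\rfloor$ largest positive entries of $m-m'$, or all positive entries if there are fewer. Let $y$ equal $0$ on $A$ and a common value $s\in[\zeta,1]$ elsewhere. For $s=\zeta$, we have $g(m\vee y)\le L\zeta\le c(m)$. For $s=1$, we have $g(m\vee y)\ge\mu/2\ge c(m)$. Choose $s$ so that $g(m\vee y)=c(m)$.

The vector $m\vee y-m'\vee y$ equals $m-m'$ on $A$ and vanishes elsewhere. Since $\lfloor N/2\rfloor\ge N/3$, condition (3) gives
$$g(m'\vee y)\le c(m)-\frac\mu3|(m-m')^+|=c(m')-\frac\mu6|m-m'|.$$

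A $|\cdot|$-ball of radius $\varepsilon$ has volume $(2N\varepsilon)^N/N!<(2e\varepsilon)^N$. For $\varepsilon=\zeta M^{-1/N}/(2e)$, no $M$ such balls cover $[0,\zeta]^N$. We can therefore choose $M+1$ points of this cube at mutual distance at least $\varepsilon$. Lemma 7 gives
$$E_M(g)\ge\frac{\mu\varepsilon}{12}=\frac{\mu^2}{72eL}M^{-1/N},$$
and $72e<200$. ∎

### E. Proof of Theorem 3

Write $\nu=\nu(g)$. All constants in this proof may depend on $g$.

[Step 1] We establish the two cases.

Suppose some piece depends on two coordinates $i$ and $j$, and let $z$ be interior to its polytope. For small $\varepsilon>0$, both are live at $(z-\varepsilon\mathbf 1,g(z))$. A witness is obtained from $z$ by lowering one of the two coordinates by $\varepsilon$ and raising the other to restore the score. Thus $\nu\ge2$.

Otherwise $\nu=0$, and each piece is a nondecreasing function of at most one coordinate. A continuous piecewise-affine function on a full-dimensional convex polytope is a lattice term in its pieces [16]. Hence $w(g)<\infty$, and Theorem 1 applies. From now on, assume $\nu\ge2$.

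[Step 2] We prove the lower bound.

Let $D$ be a set of $\nu$ margins that are live at $(m^*,c^*)$, with witnesses $z^i$. Let $\mu=\min_{i\in D}\partial_ig(z^i)$ and $\kappa=\mu/(\nu+1)$. For a small $\zeta>0$, let $\mathcal B$ be the set of $m$ that equal $m^*$ off $D$ and satisfy $\|m-m^*\|_\infty\le\zeta$. Set
$$c(m)=c^*+\kappa\sum_{i\in D}(m_i-m_i^*).$$

Given $m,m'\in\mathcal B$, let $p=\|(m-m')^+\|_\infty$ and $p'=\|(m'-m)^+\|_\infty$. Choose $i\in D$ with $(m_i-m_i')^+=p$, and choose $j\ne i$ with $\partial_jg(z^i)>0$. Form $y$ from $z^i$ by setting $y_i=m_i'$ and adjusting $y_j$ by $O(\zeta)$ so that $g(m\vee y)=c(m)$.

If $\zeta$ is small enough, independently of $m$ and $m'$, this adjustment is possible, and both $m\vee y$ and $m'\vee y$ lie in the affine neighborhood of $z^i$. Their difference is then $pe_i$. Since $c(m)-c(m')\le\kappa(\nu p-p')$,
$$g(m'\vee y)\le c(m)-\mu p\le c(m')-\kappa(p+p')\le c(m')-\kappa\|m-m'\|_\infty.$$
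The cube $\mathcal B$ contains $M+1$ points at mutual distance at least $\zeta M^{-1/\nu}$. Lemma 7 gives $E_M(g)\ge\frac12\kappa\zeta M^{-1/\nu}$.

[Step 3] For the upper bound, we first describe the residual tasks
$$S(m,c)=\{y\in I^N:g(m\vee y)\ge c\}.$$
These sets grow with $m$ and shrink with $c$. For fixed $c$, call two records *equivalent* if they have the same set $S$. We have
$$S(m\vee m',c)=\{y:m'\vee y\in S(m,c)\}.$$
So equivalence is preserved by joining both records with any $m'$, and each class is closed under $\vee$. Each class also contains every point lying between two of its members in the componentwise order. Let $\tau(m,c)$ be the componentwise supremum of the class of $m$. The same identity shows that $\tau$ is nondecreasing in $m$.

A set defined from finitely many affine inequalities by Boolean operations and quantifiers is a finite Boolean combination of half-spaces. A function with such a graph is affine on each set of a finite partition into such sets [17, Ch. 1, §7]. This applies to $\tau$ and to the set on which a given margin is live.

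We may therefore remove finitely many hyperplanes from $(0,1)^N\times\mathbb R$ so that, on each remaining open convex *cell*, $\tau$ is affine and the set of live margins is constant. We also remove the hyperplane $\{(m,c):\lambda(m)=c\}$ for each piece $\lambda$ of $g$.

*Claim.* If $i$ is not live on a cell $\mathcal P$, and $(m,c),(m',c)\in\mathcal P$ differ only in that $m_i<m_i'$, then $S(m,c)=S(m',c)$.

Suppose not. Then there is a $y\ge m$ with $g(y)<c\le g(y')$, where $y'$ is obtained by raising $y_i$ to $m_i'$. Choose $c_1<c_2<c$ so close to $c$ that $g(y)<c_1$ and $[m,m']\times[c_1,c_2]\subset\mathcal P$. Perturb the common coordinates $y_k=y_k'$, $k\ne i$, so that

- $m_k<y_k<1$ for all $k\ne i$;
- $g(y)<c_1<c_2<g(y')$;
- the segment $[y,y']$ meets the boundaries of the polytopes of $g$ in finitely many points.

Some point $z$ of this segment is interior to a polytope and has $g(z)\in[c_1,c_2]$ and $\partial_ig(z)>0$. Let $m''$ be $m$ with its $i$-th entry replaced by $z_i$, so that $(m'',g(z))\in\mathcal P$. If the piece $\lambda$ at $z$ depends on another coordinate, then $i$ is live at this pair. Otherwise $\lambda(m'')=g(z)$, and the pair lies on a removed hyperplane. Both are impossible, which proves the claim.

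For each cell, fix a set $D\subseteq[N]$ of size $\nu$ containing its live margins. For two points of that cell,
$$m_i\ge m_i'\text{ for all }i\in D\ \text{ and }\ c\le c'\quad\Longrightarrow\quad S(m,c)\supseteq S(m',c').\tag{11}$$
To see this, cut the segment between them into parts whose bounding boxes lie in the cell. On each part, change one coordinate at a time, using the claim for coordinates outside $D$.

By the claim and the monotonicity of $\tau$, the affine function $\sum_i\tau_i$ has zero coefficients on the $m_i$ with $i\notin D$, and nonnegative coefficients on the other $m_i$. Let $\Lambda_0$ bound the absolute value of its coefficient on $c$ over all cells. Fix an integer $\Lambda>\Lambda_0+N$.

[Step 4] We discretize the residual tasks and arrange them into $O(K^\nu)$ chains.

Let $h=1/K$, and consider the records and levels
$$G=\xi+h\{0,\dots,K-1\}^N,$$
$$\mathcal C=\{g(0)+\xi_0+jh:\ j\in\mathbb Z,\ 0\le jh\le g(\mathbf 1)-g(0)\}.$$
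Choose $(\xi,\xi_0)\in(0,h)^{N+1}$ so that $G\times\mathcal C$ avoids the removed hyperplanes.

Call $(m,c)\in G\times\mathcal C$ a *mode* if $m$ is the largest point of $G$ in its class. At each level, every point of $G$ is equivalent to such an $m$. A mode satisfies
$$\tau(m,c)-h\mathbf 1\le m\le\tau(m,c),\tag{12}$$
since otherwise some $m+he_i$ would be a larger grid point of the same class.

The potential $\Pi(m,c)=\sum_im_i+\Lambda c$ takes $O(K)$ values on modes. For each cell, single out an index $i_0\in D$. Group the modes by their potential, their cell, and their entries $m_i$ for $i\in D\setminus\{i_0\}$. There are $O(K^\nu)$ groups.

Consider two modes $(m,c)$ and $(m',c')$ in one group. If $c=c'$, their sets $S$ are nested by (11). If $c<c'$, then $m'_{i_0}<m_{i_0}$. Otherwise, (12) and $c'-c\ge h$ would give
$$\Pi(m',c')-\Pi(m,c)\ge(\Lambda-\Lambda_0)(c'-c)-Nh>0.$$
By (11), it follows that $S(m,c)\supseteq S(m',c')$. Each group can therefore be listed as $(m^1,c^1),\dots,(m^k,c^k)$ with
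$$c^1\le\dots\le c^k,\qquad S(m^1,c^1)\supseteq\dots\supseteq S(m^k,c^k).\tag{13}$$

[Step 5] We show that each group needs only one solve.

Round the targets to $G$ by setting $\hat r_i=\xi_i+h\min\{\lfloor r_i/h\rfloor,K-1\}$. Consider (1) with targets $\hat r$, score $1_{S(m,c)}$, and constraint $1_{\{q\ge c\}}$. Its value is the indicator of a set $\mathcal W(m,c)$ of states and times. This set depends only on $S(m,c)$ and $c$. It grows with the former and shrinks with the latter.

For a mode, let $\mathcal T(m,c)$ be the whole space if $g(m)\ge c$, and otherwise let
$$\mathcal T(m,c)=\{\hat r\not\le m\}\cap\mathcal W(m,c).$$
The set $\{\hat r\not\le m\}$ is closed. Lemma 3, applied with the score $1_{\{g\ge c\}}$, shows that
$$V_{\rm RA}[1_{\mathcal A},1_{\{q\ge c\}}]=1_{\mathcal W(m,c)}\tag{14}$$
whenever $\mathcal A\supseteq\mathcal T(m,c)$ and $\mathcal A\cap\{q\ge c\}\subseteq\mathcal W(m,c)$.

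By (5), a point $(x,t)$ lies in $\mathcal W(m,c)$ iff it lies in $\mathcal W(m\vee\hat r(x,t),c)$. When $\hat r(x,t)\not\le m$, the latter set belongs to a mode of strictly larger potential. We process the groups in decreasing order of potential. Membership in $\mathcal T(m,c)$ is then a pointwise function of $r$ and of sets already computed.

For a group listed as in (13), let
$$a(x,t)=\max\{l:(x,t)\in\mathcal T(m^l,c^l)\},\qquad b(x,t)=\max\{l:q(x,t)\ge c^l\},$$
where an empty maximum is $0$. Compute $F=V_{\rm RA}[a,b]$. Since $a$ and $b$ take finitely many values,
$$1_{\{F\ge l\}}=V_{\rm RA}[1_{\{a\ge l\}},1_{\{q\ge c^l\}}].$$

The set $\{a\ge l\}$ is the union of the sets $\mathcal T(m^{l'},c^{l'})$ with $l'\ge l$. If $g(m^{l'})<c^{l'}$, the corresponding set lies in $\mathcal W(m^l,c^l)$ by (13). If $g(m^{l'})\ge c^{l'}$, then (13) gives $S(m^l,c^l)=I^N$, so $\mathcal W(m^l,c^l)=\{q\ge c^l\}$. Thus (14) applies, and $\{F\ge l\}=\mathcal W(m^l,c^l)$ for every $l$.

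Finally, let the scheme output the largest of $\min\{g(0),q(x,t)\}$ and the levels $c\in\mathcal C$ with $(x,t)\in\mathcal W(\xi,c)$. Let $\hat V$ be the value of (1) with score $g$ and targets $\hat r$. Then
$$\{\hat V>c\}\subseteq\mathcal W(\xi,c)\subseteq\{\hat V\ge c\},\qquad\min\{g(0),q\}\le\hat V\le\min\{g(\mathbf 1),q\},$$
so the output is within $h$ of $\hat V$. Since $g$ is Lipschitz and $\|\hat r-r\|_\infty\le h$, we also have $|\hat V-V_g|=O(h)$. Hence $O(K^\nu)$ solves achieve error $O(1/K)$, which gives $E_M(g)=O(M^{-1/\nu})$. ∎
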